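# THE BEST LOCAL MODULUS OF A PROJECTION ONTO THE TRAJECTORY MANIFOLD IS, IN THE WORST CASE, LINEAR IN THE STATE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection operator Newton method maps curves to trajectories through a feedback, whose gain should make the modulus of continuity of this map small. We determine, within a factor of two, how small the modulus can be made in the worst case when arbitrary projections are allowed. Modulus here means local Lipschitz constant for the supremum over time of the Euclidean norm. At every finite horizon trajectory of a smooth system with $n$ states there is a smooth, generally noncausal, local projection with modulus at most $2n+1$, whatever the horizon, the number of inputs, or the stability of the system. For linear systems with bounded coefficients the bound also holds on the infinite horizon. Conversely, for every $\delta>0$ there are a stable, controllable, time invariant single input system and a horizon for which no projection, linear or not, has modulus below $n+1-\delta$. For linear systems, the best norm of a causal linear projection is determined, within a factor $(2n+1)^2$, by the cost of continuing a piece of trajectory. Static feedback gains can be worse than this by an arbitrarily large factor.

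**Keywords:** trajectory manifold, nonlinear projection operators, projection constants, time varying systems, Hankel operators, lower bounds.

## 1. PROBLEM SETTING

Consider the system
$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
on $[0,T]$, where $n,m\ge1$ and $f$ is $C^r$, $r\ge1$. Let $X$ be the Banach space of bounded curves $\zeta=(\beta,\nu)$ with $\beta$ continuous, $\beta(0)=0$ and $\nu$ measurable. Its norm is $\|\zeta\|=\operatorname{ess\,sup}|\zeta(t)|$. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The trajectories form a subset $\mathcal T$ of $(x_0,0)+X$.

The Newton method of (Hauser, 2002) returns to $\mathcal T$ after each step by means of a projection operator $\mathcal P$. This operator sends a curve $(\alpha,\mu)$ to the trajectory produced by the feedback $u=\mu+K(t)(\alpha-x)$. On a finite horizon, $K$ is to be selected so that $\mathcal P$ has a small modulus of continuity, since this modulus measures how much $\mathcal P$ amplifies errors. On the infinite horizon, exponential stabilizability is assumed, and the derivative of $\mathcal P$ then shows that the tangent space splits (Hauser and Meyer, 1998).

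We ask how far these results can be improved, by a better gain or by a different projection altogether. For $T<\infty$, a *local projection* at $\xi\in\mathcal T$ is a map from a neighborhood of $\xi$ in $(x_0,0)+X$ into $\mathcal T$ that fixes the trajectories in that neighborhood. Its *modulus* is the limit of its Lipschitz constants on balls shrinking to $\xi$.

## 2. PROJECTIONS ONTO THE TANGENT SPACE

Let $A(t),B(t)$ be bounded and measurable, let $T\le\infty$, and let $V$ be the space of $(z,v)\in X$ with
$$\dot z=Az+Bv,\qquad z(0)=0.\tag{1}$$
When (1) is the linearization about a finite horizon trajectory $\xi$, $V$ is the tangent space $T_\xi\mathcal T$. Without the word "local", a *projection* means a bounded linear projection of $X$ onto $V$.

We call a projection $\Pi$ *causal* if $\Pi\zeta=\zeta$ on $[0,\tau]$ whenever $\zeta$ satisfies (1) on $[0,\tau]$. This implies causality in the usual sense, and is equivalent to it when $T<\infty$. An example is the *feedback projection* $\Pi_K=D\mathcal P(\xi)$, obtained by closing (1) with $v=\nu+K(\beta-z)$, $K$ bounded. Write
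$$\lambda\le\lambda_c\le\lambda_f$$
for the infimum of the norms of all projections, of causal projections, and of feedback projections, with $\inf\emptyset=\infty$.

Finally, let $\kappa\in[1,\infty]$ be the infimum of the numbers $c$ with the following property: for every $\tau<T$, each solution of (1) on $[0,\tau]$ of norm at most one continues to an element of $V$ of norm at most $c$.

We will show that

- for $T<\infty$, $\lambda$ is the infimum of the moduli of all local projections (Lemma 3.1);
- $\lambda\le 2n+1$ for every system (1) and every $T\le\infty$ (Proposition 4.2);
- the supremum of $\lambda$ over time invariant single input systems and finite horizons is at least $n+1$ (Proposition 5.1);
- $\kappa\le\lambda_c\le(2n+1)^2\kappa$, while $\lambda_f/\lambda_c$ is unbounded already for $n=2$ (Propositions 6.1 and 6.2).

In particular, the bounded solutions of (1) split on the infinite horizon without any stabilizability assumption.

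Three limitations should be noted. We do not bound the size of the domain of the local projections. The infinite horizon statements concern only the linear system (1). The factor $(2n+1)^2$ is not shown to be sharp: we prove only that it cannot be reduced below $(n+1)/\sqrt2$.

The link between stabilizing feedback and projections onto the graph of a system is classical (Doyle et al., 1993). In $L_2$, causal solutions of such problems are governed by the theorem of (Arveson, 1975); see (Dale and Smith, 1993). Proposition 6.1 is an $L_\infty$ counterpart.

For time invariant systems, the peak gain is controlled by the sum of the Hankel singular values (Boyd and Doyle, 1987; Glover et al., 1988). This is the origin of the number $2n+1$ and of our use of an all-pass system with widely separated poles. Those results concern one given time invariant operator. Our upper bound covers arbitrary time variation, and our lower bound covers all projections at once.

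The idea of averaging weighted least squares projections is taken from oblivious routing (Goranci et al., 2023). There it is combined with an estimate of (Schild et al., 2018) that grows with the size of the network. Lower bounds on projection constants by averaging go back to (Rudin, 1962); see (Dilworth et al., 2018) for a multiscale instance. We know of no earlier bound on $\lambda$ for time varying systems that depends on $n$ alone.

## 3. LINEARIZATION AND KERNEL ESTIMATES

In this section $T<\infty$. We use the following theorem (Lindenstrauss, 1964; Benyamini and Lindenstrauss, 2000, Chapter 7). If a closed subspace $V$ of a Banach space $X$ is the range of an $L$-Lipschitz retraction, then the embedding $V\to V^{**}$ extends to a linear map $X\to V^{**}$ of norm at most $L$.

**Lemma 3.1.** Let $\xi\in\mathcal T$ and $V=T_\xi\mathcal T$. Every projection $\Pi$ is the derivative at $\xi$ of a $C^r$ local projection, whose modulus is therefore $\|\Pi\|$. Every local projection at $\xi$ has modulus at least $\lambda$.

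**Proof:** For small $\zeta\in V$, let $\varphi(\zeta)$ be the trajectory with the same control as $\xi+\zeta$. The map $\varphi$ is $C^r$ and $\varphi(\zeta)=\xi+\zeta+o(\|\zeta\|)$. Every trajectory $\eta$ near $\xi$ equals $\varphi(\zeta)$ for some $\zeta\in V$ with $\|\zeta\|=O(\|\eta-\xi\|)$.

The map $\psi(\zeta)=\Pi(\varphi(\zeta)-\xi)$ from $V$ to $V$ has $D\psi(0)=I$, so it is locally invertible. Then $\eta\mapsto\varphi(\psi^{-1}(\Pi(\eta-\xi)))$ is a $C^r$ local projection with derivative $\Pi$ at $\xi$.

Conversely, let $R$ be a local projection that is $L$-Lipschitz near $\xi$. For $\zeta\in X$, let $R_0(\zeta)$ be the weak\* limit in $L_\infty$ of $k\,(R(\xi+\zeta/k)-\xi)$ along a fixed free ultrafilter on the integers $k$. The map $R_0$ is $L$-Lipschitz.

The integral form of (1) shows that $V$ is weak\* closed in $L_\infty$. The expansion of $\varphi$ shows that the distance from the difference quotients to $V$ tends to zero, so $R_0(X)\subset V$. It also shows that $R_0$ fixes $V$, since $R$ fixes $\varphi(\zeta/k)$. Being a dual space, $V$ is the range of a norm one projection on $V^{**}$. The theorem above now gives $\lambda\le L$. ∎

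A *weight* is a measurable function $w$ on $[0,T]$, bounded above and below by positive constants, with $\int w\,dt=1$. We write $d\omega=w\,dt$.

The next estimate is a time varying form of the bound in (Glover et al., 1988). For scalar kernels with $n=1$ it is the weighted Hardy inequality of (Muckenhoupt, 1972).

**Lemma 3.2.** Let $k(t,s)=U(t)N(s)$, where $U$ and $N$ are bounded measurable matrices, $U$ with $n$ columns and $N$ with $n$ rows. Suppose that for every $\tau$ the Hankel operator
$$H_\tau g=\int_0^\tau k(\cdot,s)g(s)\,d\omega(s)$$
from $L_2([0,\tau],\omega)$ to $L_2([\tau,T],\omega)$ has norm at most $\sigma$. Then, for all nonnegative $a,b\in L_2(\omega)$,
$$\iint_{s<t}a(t)\,|k(t,s)|\,b(s)\,d\omega(s)\,d\omega(t)\le 2n\sigma\,\|a\|_{L_2(\omega)}\|b\|_{L_2(\omega)}.$$

**Proof:** By approximation and scaling, assume that $a$ and $b$ have unit norm and are bounded above and below by positive constants. Introduce the coordinates
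$$p=\bar a(t)=\int_0^t a^2d\omega,\qquad q=\bar b(s)=\int_0^s b^2d\omega,$$
and put $\tilde U(p)=U(t)/a(t)$ and $\tilde N(q)=N(s)/b(s)$. The left side becomes the integral of $|\tilde U(p)\tilde N(q)|\,dp\,dq$ over the part of $[0,1]^2$ where $s<t$.

Fix $\theta\in(0,2)$ and define $\tau$ by $\bar a(\tau)+\bar b(\tau)=\theta$. On the line $p+q=\theta$, the condition $s<t$ forces $s<\tau<t$. The Gramians
$$W_+=\int_\tau^TU^TU\,d\omega,\qquad W_-=\int_0^\tau NN^Td\omega$$
are also the Gramians of $\tilde U$ on $p>\bar a(\tau)$ and of $\tilde N$ on $q<\bar b(\tau)$. The nonzero eigenvalues of $W_+W_-$ are the squared singular values of $H_\tau$, so $\operatorname{tr}W_+W_-\le n\sigma^2$.

Let $S=(W_-+\delta I)^{1/2}$ with $\delta>0$. Since $|\tilde U\tilde N|\le|\tilde US|\,|S^{-1}\tilde N|$, the Cauchy–Schwarz inequality bounds the integral in $dp$ along the line by
$$\big(\operatorname{tr}W_+S^2\big)^{1/2}\big(\operatorname{tr}S^{-2}W_-\big)^{1/2}\le(n\sigma^2+\delta\operatorname{tr}W_+)^{1/2}\,n^{1/2}.$$
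Let $\delta\to0$ and integrate over $\theta\in(0,2)$. ∎

## 4. QUADRATIC MINIMIZATION AND AVERAGING

Call $\rho\in L_1[0,T]$ a *majorant* of $\Pi$ if, for each $\zeta\in X$, we have $|(\Pi\zeta)(t)|\le\rho(t)\|\zeta\|$ almost everywhere. The next lemma reduces a uniform bound to a bound in the mean, with a projection that may depend on the weight.

**Lemma 4.1.** (a) Let $T<\infty$. Suppose that for every weight and every $\delta>0$ some projection has a majorant with $\int\rho\,d\omega\le c+\delta$. Then some projection has norm at most $c$.

(b) If a projection of norm at most $c$ exists on every finite horizon, then one exists on $[0,\infty)$.

Both statements remain true with "causal projection" throughout.

**Proof:** (a) The set $\mathcal M\subset L_1$ of all majorants of projections is convex, and is closed under the addition of nonnegative functions. Suppose that the constant function $c$ is not in its closure. Then there are $w_0\in L_\infty$ and $e>0$ with
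$$\int w_0\rho\,dt\ge c\int w_0\,dt+e\qquad\text{for all }\rho\in\mathcal M,$$
and necessarily $w_0\ge0$. The hypothesis, applied to the weight proportional to $w_0+\delta$, gives $\rho\in\mathcal M$ with
$$\int w_0\rho\,dt\le(c+\delta)\Big(\int w_0\,dt+\delta T\Big).$$
This is a contradiction for small $\delta$.

Hence there are projections $\Pi_j$ with majorants $\rho_j\to c$ in $L_1$. For each $\zeta$, the sequence $\Pi_j\zeta$ is uniformly integrable. It therefore has a weak $L_1$ limit $\Pi\zeta$ along a fixed free ultrafilter. This limit is linear in $\zeta$, satisfies (1) in integral form, and obeys $|\Pi\zeta|\le c\|\zeta\|$ almost everywhere. It equals $\zeta$ when $\zeta\in V$.

(b) Restrict $\zeta$ to $[0,j]$, project, and extend by zero. Take the weak\* limit in $L_\infty[0,\infty)$ along a free ultrafilter. The same properties hold.

Causality is preserved by convex combinations and by both limits. ∎

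The projections to be averaged come from the linear regulator (Anderson and Moore, 1990). For $T<\infty$ and a weight $w$, let $P$ be the bounded solution of
$$-\dot P=A^TP+PA-PBB^TP/w+wI,\qquad P(T)=0.$$
Set $K=B^TP/w$, let $\Phi$ be the transition matrix of $A-BK$, and put
$$C=\begin{bmatrix}I\\-K\end{bmatrix},\qquad J=\begin{bmatrix}0\\I\end{bmatrix},\qquad \gamma(t,s)=C(t)\Phi(t,s)B(s)/w(s).$$
The solution of (1) with $v=d-Kz$ is
$$(\Gamma d)(t)=Jd(t)+\int_0^t\gamma(t,s)d(s)\,d\omega(s).\tag{2}$$
Along solutions of (1),
$$\tfrac{d}{dt}\,z^TPz=w\big(|v+Kz|^2-|z|^2-|v|^2\big).$$
Integrating over $[0,T]$ shows that $\Gamma$ is an isometry for the $L_2(\omega)$ norms. Its range consists of all $L_2$ solutions of (1).

**Proposition 4.2.** For all bounded measurable $A,B$ and every $T\le\infty$, there is a projection of $X$ onto $V$ of norm at most $2n+1$. Consequently, at every finite horizon trajectory of a $C^r$ system there is a $C^r$ local projection with modulus at most $2n+1$.

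**Proof:** Let $T<\infty$ and fix a weight. With the adjoint taken in $L_2(\omega)$, the operator $\Pi_w=\Gamma\Gamma^*$ is the orthogonal projection onto the $L_2$ solutions of (1). The kernel $\gamma$ is bounded, so $\Pi_w$ restricts to a projection of $X$ onto $V$. By (2),
$$(\Pi_w\zeta)(t)=JJ^T\zeta(t)+\int_0^TG(t,s)\zeta(s)\,d\omega(s),$$
where $G(s,t)=G(t,s)^T$ and, for $s<t$,
$$G(t,s)=\gamma(t,s)J^T+\int_0^s\gamma(t,s')\gamma(s,s')^T\,d\omega(s').$$

This expression is $C(t)\Phi(t,0)$ times a bounded function of $s$, so it has the form required in Lemma 3.2. Its Hankel operators are off-diagonal blocks of $\Pi_w$, and hence of $\Pi_w-\frac12I$. The last operator has norm $\frac12$ on $L_2(\omega)$, so we may take $\sigma=\frac12$.

The function $\rho(t)=1+\int|G(t,s)|\,d\omega(s)$ is a majorant of $\Pi_w$. Applying Lemma 3.2 with $a=b=1$, and using the symmetry of $G$, we find
$$\int\rho\,d\omega\le1+2\cdot 2n\cdot\tfrac12=2n+1.$$
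Lemmas 4.1 and 3.1 complete the proof. ∎

## 5. THE LOWER BOUND

In this section, constants in $O(\cdot)$ depend only on $n$. For small $\epsilon>0$, put $a_j=\epsilon^{2j}$ and consider
$$\dot x_j=a_j\Big(v+\sum_{i>j}x_i-\sum_{i<j}x_i\Big),\qquad j=1,\dots,n,\tag{3}$$
written in the state coordinates
$$z_1=y:=\sum_jx_j,\qquad z_j=\epsilon x_j\quad(j\ge2).$$
In these coordinates $A$ and $B$ are $O(\epsilon)$.

Extend all signals by zero to negative times. Let $L_j$ be convolution with $a_je^{-a_jt}1_{t\ge0}$, an operator of norm one on $L_\infty(\mathbb R)$. Put $d=v+y$ and $d_j=d-2\sum_{i\le j}x_i$. Then (3) reads $\dot x_j=a_j(d_{j-1}-x_j)$, so that
$$x_j=L_jd_{j-1},\qquad d_j=(I-2L_j)d_{j-1}.$$
Since $d_n=v-y$, the trajectories are parametrized by $d\in L_\infty$ through
$$v=Sd,\qquad y=(I-S)d,\qquad S=\tfrac12(I+\Theta),\qquad\Theta=\prod_{j=1}^n(I-2L_j).\tag{4}$$
The remaining states satisfy $z_j=O(\epsilon\|d\|)$ for $j\ge2$.

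**Proposition 5.1.** For system (3) and $\epsilon^{-2n-2}\le T\le\infty$, we have $\lambda\ge n+1-O(\epsilon)$.

For each $\delta>0$ there are a finite horizon and a controllable time invariant single input system, with $A$ Hurwitz and $|A|,|B|\le1$, for which every local projection at every trajectory has modulus at least $n+1-\delta$.

**Proof:** We test a projection on the tent functions
$$\phi_j(t)=\max(0,\,1-\epsilon^{2j+1}|t|),\qquad j=0,\dots,n.$$
For $i\le j$, the Lipschitz constant of $\phi_j$ gives $\|L_i\phi_j-\phi_j\|\le\epsilon^{2j+1}/a_i\le\epsilon$. For $i>j$, its integral gives $\|L_i\phi_j\|\le a_i\epsilon^{-2j-1}\le\epsilon$. Hence $\Theta\phi_j=(-1)^j\phi_j+O(\epsilon)$, that is,
$$S\phi_j=\phi_j+O(\epsilon)\ \ (j\text{ even}),\qquad S\phi_j=O(\epsilon)\ \ (j\text{ odd}).\tag{5}$$

Let $\Pi$ be a projection, so that $\|\Pi\|\ge1$. For $g\in L_\infty(\mathbb R)$, apply $\Pi$ to the curve $(0,g)$ on $[0,T]$. Let $Dg$ be the signal $v+y$ of the resulting trajectory, extended by zero. Then $\|D\|\le\sqrt2\,\|\Pi\|$, and by (4) the control of this trajectory is $SDg$ on $[0,T]$.

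Put $N=\epsilon^{-2n-2}-1$ and $g^t=g(\cdot-t)$. For a bounded operator $F$ on $L_\infty(\mathbb R)$ and a bounded uniformly continuous $g$, define
$$\operatorname{Av}(F,g)=\frac1N\int_0^N\!\!\int_t^{t+1}(Fg^t)(s)\,ds\,dt.$$
This is linear in $g$, and $|\operatorname{Av}(SD,g)|\le\|\Pi\|\,\|g\|$. We evaluate it on each $\phi_j$.

*Even $j$.* For $t\ge\epsilon^{-2j-1}$, the function $\phi_j^t$ vanishes at negative times. By (4) and (5), the curve $(0,\phi_j^t)$ is within $O(\epsilon)$ of the trajectory with $d=\phi_j^t$, which $\Pi$ fixes. Thus $SD\phi_j^t=\phi_j^t+O(\epsilon\|\Pi\|)$ on $[0,T]$. The remaining values of $t$ make up a fraction $O(\epsilon)$ of $[0,N]$, and $\phi_j^t=1+O(\epsilon)$ on $[t,t+1]$. Therefore
$$\operatorname{Av}(SD,\phi_j)=1+O(\epsilon\|\Pi\|).$$

*Odd $j$.* The operator $S$ is convolution with a finite measure $\varsigma$ on $[0,\infty)$, with $\int h\,d|\varsigma|(h)=O(\epsilon^{-2n})$. We have
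$$\int_t^{t+1}(SDg^t)(s)\,ds=\int\!\!\int_{t-h}^{t-h+1}(Dg^t)(s)\,ds\,d\varsigma(h).$$
Average over $t\in[0,N]$ and, for each $h$, replace $t$ by $t+h$. Restoring the range of $t$ to $[0,N]$ costs at most $2h\|D\|\|g\|/N$. Since $\int g^{t+h}d\varsigma(h)=(Sg)^t$ as a Bochner integral, we obtain
$$\operatorname{Av}(SD,g)=\operatorname{Av}(D,Sg)+O(\epsilon^2\|\Pi\|\,\|g\|).$$
By (5), it follows that $\operatorname{Av}(SD,\phi_j)=O(\epsilon\|\Pi\|)$.

Now take
$$g=\phi_0+\sum_{j=1}^n(-1)^j(\phi_j-\phi_{j-1}).$$
Because $0\le\phi_0\le\dots\le\phi_n\le1$, we have $|g|\le\phi_n\le1$. Each of the $n+1$ terms contributes $1+O(\epsilon\|\Pi\|)$ to $\operatorname{Av}(SD,g)$. Hence $\|\Pi\|\ge n+1-O(\epsilon\|\Pi\|)$, which proves the first claim.

For the second claim, fix $\epsilon$ and a finite $T$. If $Z$ and $Z'$ are the control to state maps of two nearby systems, then $(\beta,\nu)\mapsto(\beta+(Z'-Z)\nu,\nu)$ is an automorphism of $X$. It is close to the identity and carries one solution space onto the other. So $\lambda$ is continuous in $(A,B)$.

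The matrix of (3) is a positive diagonal matrix times a skew symmetric one, so its spectrum is imaginary. An arbitrarily small perturbation therefore makes $A$ Hurwitz and the pair controllable. Apply Lemma 3.1. ∎

## 6. CAUSAL AND FEEDBACK PROJECTIONS

Causality may be expensive. For $\dot z=z+\epsilon v$ on $[0,\infty)$, a solution of norm one can reach $z(\tau)=1$, and any bounded continuation then needs $\|v\|\ge1/\epsilon$. Thus $\kappa\ge1/\epsilon$, although $\lambda\le3$. Up to a factor depending on $n$, such pieces of trajectory are the only obstruction.

**Proposition 6.1.** For all bounded measurable $A,B$ and every $T\le\infty$,
$$\kappa\le\lambda_c\le(2n+1)^2\kappa.$$
The factor $(2n+1)^2$ cannot be replaced by one smaller than $(n+1)/\sqrt2$.

**Proof:** Given a solution on $[0,\tau]$, extend it by freezing the state and setting the control to zero. The norm is unchanged, and a causal projection turns this curve into a continuation. Hence $\kappa\le\lambda_c$.

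Shortening the horizon does not increase $\kappa$. So, by Lemma 4.1(b), it suffices to construct a causal projection of norm at most $(2n+1)^2\kappa$ when $T<\infty$. Fix a weight and use the notation of (2). For $\zeta=(z,v)\in V$, the Riccati equation gives
$$\tfrac d{dt}(Pz)=-(A-BK)^TPz-wC^T\zeta.$$
Since $P(T)=0$, it follows that for every $\tau$
$$K(\tau)z(\tau)=\int_\tau^T\gamma(t,\tau)^T\zeta(t)\,d\omega(t).\tag{6}$$
With $e_i$ the unit vectors of $\mathbb R^m$, set
$$h_i(\tau)=\int_\tau^T|\gamma(t,\tau)e_i|\,d\omega(t),\qquad h(\tau)=\int_\tau^T|\gamma(t,\tau)|\,d\omega(t).$$
Minkowski's inequality gives $\sum_ih_i^2\le h^2$. The Hankel operators of $\gamma$ are blocks of the isometry $\Gamma$. Lemma 3.2 with $\sigma=1$, $a=1$ and $b=h$ therefore gives $\|h\|_{L_2(\omega)}\le2n$.

We next estimate $Kz$ from past data. Partition $[0,T]$ into finitely many measurable cells $E$ of diameter at most $\delta$, on each of which $K$ varies by at most $\delta$. Let $\tau_E=\inf E$, and let $K_E$ be a value of $K$ on $E$. In this construction, constants in $O(\delta)$ may depend on the system, $T$ and $w$.

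By (6), the functional $\zeta\mapsto e_i^TK_Ez(\tau_E)$ has norm at most $\inf_Eh_i+O(\delta)$ on $V$. By the definition of $\kappa$, its norm on the solutions over $[0,\tau_E]$ is at most $\kappa$ times as large. Extend it to all bounded curves on $[0,\tau_E]$ by the Hahn–Banach theorem, and collect the $m$ extensions in a vector $\ell_E$. For $\zeta=(\beta,\nu)\in X$ and $\tau\in E$, define
$$d(\tau)=\nu(\tau)+\ell_E(\zeta)+(K(\tau)-K_E)\beta(\tau_E)+K(\tau)\int_{\tau_E}^\tau(A\beta+B\nu)\,dt.$$
As long as $\zeta$ has satisfied (1), we have $d=\nu+K\beta$ and hence $\Gamma d=\zeta$. So $\zeta\mapsto\Gamma d$ is a causal projection.

Moreover $|d|\le q\|\zeta\|$ with $q=\kappa(1+h)+O(\delta)$. By (2), this projection has the majorant $\rho(t)=q(t)+\int_0^t|\gamma(t,s)|q(s)\,d\omega(s)$, and
$$\int\rho\,d\omega=\int(1+h)q\,d\omega\le(2n+1)^2\kappa+O(\delta).$$
Lemma 4.1(a) gives the upper bound.

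For the last claim, by Proposition 5.1 it suffices to show that (3) has $\kappa\le\sqrt2+O(\epsilon)$. Take a solution of norm at most one on $[0,\tau]$, and continue it with $d=0$, that is, with $v=-y$. Partial fractions in (4) give
$$I-S=\sum_j\big((-1)^{j-1}+O(\epsilon^2)\big)L_j.$$
Hence, for $s\ge0$,
$$y(\tau+s)=\sum_j(-1)^{j-1}e^{-a_js}(L_jd)(\tau)+O(\epsilon^2).$$
The numbers $e^{-a_js}$ are nondecreasing in $j$ and lie in $[0,1]$. Summation by parts thus bounds the sum by $\max_k|Y_k|$, where
$$Y_k=\sum_{j\ge k}(-1)^{j-1}(L_jd)(\tau).$$

Let $L$ be the filter of the same form as $L_j$ with rate $b=\epsilon^{2k-1}$. Then $LL_j=(a_jL-bL_j)/(a_j-b)$. This equals $L+O(\epsilon)$ for $j<k$ and $L_j+O(\epsilon)$ for $j\ge k$. Applying $L$ to $y=(I-S)d$ shows that, up to $O(\epsilon)$, $Y_k$ equals $(Ly)(\tau)$ for odd $k$ and $-(Lv)(\tau)$ for even $k$. So $|Y_k|\le1+O(\epsilon)$, and the continuation has norm at most $\sqrt2+O(\epsilon)$. ∎

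The causal projection just constructed uses memory of the curve. A static gain, even a time varying one, cannot in general replace it.

**Proposition 6.2.** For the double integrator $\dot z_1=z_2$, $\dot z_2=\epsilon^2v$, we have $\lambda_c\le25\sqrt{11}$ on every horizon. On the other hand, if $0<\Lambda<(2\epsilon)^{-1/2}$ and $T$ is infinite or sufficiently large, then no feedback projection has norm at most $\Lambda$.

**Proof:** Extend solutions by zero to negative times. If $|z_1|,|v|\le c$ up to time $t$, then Taylor's formula for $z_1(t-2/\epsilon)$ gives
$$|z_2(t)|\le2\epsilon c.\tag{7}$$
A solution of norm at most one can thus be brought to rest with $|v|\le1$, while $|z_2|$ decreases and $z_1$ moves by at most $2$. So $\kappa\le\sqrt{11}$, and Proposition 6.1 gives the first claim.

Now let $K=(k_1,k_2)$ satisfy $\|\Pi_K\|\le\Lambda$. Testing with $\nu=0$ and $\beta$ a narrow tent at a Lebesgue point of $K$ shows that $|K|\le\Lambda$ almost everywhere.

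Let $g(t,s)\in\mathbb R^2$ be the closed loop impulse response from $\nu$ to $z$, and put $r_i(t)=\int_0^t|g_i(t,s)|\,ds$. This is the largest value of $z_i(t)$ over inputs with $\beta=0$ and $|\nu|\le1$. Hence $r_1\le\Lambda$ and, by (7), $r_2\le2\epsilon\Lambda$. Define
$$\Delta(t)=\iint_{0<s<s'<t}|\det(g(t,s),g(t,s'))|\,ds\,ds'.$$
Expanding the determinant gives $\Delta\le r_1r_2\le2\epsilon\Lambda r_1\le2\epsilon\Lambda^2$. Liouville's formula gives
$$\Delta(t)=\epsilon^2\int_0^t\exp\Big(-\epsilon^2\int_{s'}^tk_2\Big)\,r_1(s')\,ds',$$
and so
$$\dot\Delta=-\epsilon^2k_2\Delta+\epsilon^2r_1\ge\Big(\frac{\epsilon}{2\Lambda}-\epsilon^2\Lambda\Big)\Delta.$$
The coefficient on the right is positive because $\Lambda<(2\epsilon)^{-1/2}$.

Since $|K|\le\Lambda$, there is a $t_0>0$, depending only on $\epsilon$ and $\Lambda$, such that $g_1(t,s)\ge\epsilon^2(t-s)/2$ for $0\le t-s\le t_0$. Thus $\Delta(t_0)$ has a positive lower bound independent of $K$. After $t_0$, the function $\Delta$ grows exponentially, which contradicts $\Delta\le2\epsilon\Lambda^2$ once $T$ is large enough. ∎
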